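# How Many Jobs Does It Take to Learn a Partially Observable Queueing Network?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller that applies admission threshold $K$ to an unknown Jackson network never sees it hold more than $K$ jobs. We ask whether the observed arrival and departure times nevertheless determine the Norton equivalent queue at *every* population.

We show that $K=3$ suffices for every network in which each queue is as far from the entrance as from the exit. This includes all networks with two-way links, of any size. Three jobs determine the number of queues, and the service rate and visit ratio of each. Two jobs suffice for almost all service rates, but not for all: we construct two networks with 48 queues that are indistinguishable with two jobs and have different throughputs with three.

As a consequence, the optimal threshold of such a network can be learned with *bounded* regret whenever it is at least three. The value three cannot be lowered.

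## 1 Introduction

Anselmi, Gaujal and Rebuffi [1] study admission control in a Jackson network whose interior is hidden from the controller. They use Norton's theorem [2] to replace the network by a single queue with load-dependent rates $\mu(1),\mu(2),\dots$, and obtain regret $\tilde O(\sqrt T)$.

Their algorithm estimates $\mu(s)$ from the periods during which $s$ jobs are present. To check that threshold $K$ is better than $K+1$, such a learner must keep trying $K+1$. However, the population process is not Markovian, and it carries more information than its stationary rates. This suggests a question: *can a fixed number of jobs, independent of the size of the network, reveal its throughput at all loads?*

### 1.1 Identification and learning in queues

Inverse problems for queueing networks are surveyed in [3]. The closest work is by Glynn and Mandjes [4]. They observe the entry and exit *nodes* of the jobs, and reconstruct the network when every queue has both external arrivals and external departures. If every queue has external arrivals, or every queue has external departures, they obtain identifiability for almost all service rates. They also show that the stationary law of the *uncapped* population determines the number of queues and their loads. Our controller sees no node labels and no large populations. Some ambiguity is unavoidable, since queues in series can be permuted without any visible effect [5].

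For a single M/M/1 queue, Cohen, Subramanian and Zhang [6] obtain bounded regret when the optimal threshold is positive. There, one job at a time reveals the service rate. The general principle is that exploration is needed only against models that look identical under the optimal policy [7, 8]. We have found no earlier work on which Jackson networks look identical under a given threshold.

### 1.2 Contribution and methodology

Our main result is that three jobs determine the Norton equivalent of every *depth-symmetric* network, with no condition on its rates. The competing network may have any size and topology. We also show that three is optimal.

For almost all rates, two jobs determine the whole network up to relabelling. This holds in depth-symmetric networks and in both generic classes of [4], whose node labels are therefore unnecessary. Finally, we extend the bounded regret of [6] from one queue to networks of unknown size and topology.

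We write the dynamics with shift operators, as in [9]. Their commutators measure whether a new job meets a job that is already present. We use them to explore the network one depth at a time, in the spirit of the boundary control method for inverse problems [10].

### 1.3 Organization

Section 2 describes the model and Section 3 states the identification results. Sections 4 and 5 give the learning algorithm and its regret. Section 6 concludes, and the appendices contain all proofs.

## 2 Admission control in an unknown network

A *network* $\mathcal N$ has $N$ exponential single-server queues with rates $\mu_i^o$, a routing matrix $L=(L_{ij})_{0\le i,j\le N}$, and Poisson arrivals of rate $\lambda$. Index $0$ is the outside. Every queue can be reached from the outside and can reach it. We take $L_{ii}=0$, since self-loops can be absorbed into the rates. Time is continuous and the network starts empty.

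Define a row vector $\alpha$, a column vector $q$ and an $N\times N$ matrix $Q$ by
$$\alpha_i=L_{0i},\qquad q_i=\mu_i^oL_{i0},\qquad Q_{ij}=\mu_i^oL_{ij}\ \ (i\ne j),\qquad Q_{ii}=-\mu_i^o .$$
Then $(-Q)^{-1}q=\mathbf 1$. The *demands* are $D=\alpha(-Q)^{-1}>0$ and the *visit ratios* are $v_i=\mu_i^oD_i$. The Norton equivalent has rates $\mu(0)=0$ and
$$\mu(s)=\frac{G(s-1)}{G(s)},\qquad G(s)=\sum_{x\in\mathbb N^N,\,|x|=s}\ \prod_iD_i^{x_i}.$$
The function $\mu$ is nondecreasing and concave [11].

### 2.1 Problem formulation

Threshold $K$ admits a job if and only if fewer than $K$ jobs are present. The population then has stationary law $\nu_K(s)\propto\lambda^sG(s)$ on $\{0,\dots,K\}$. Each rejection costs $\gamma_{\rm reject}$, and each job costs $\gamma_{\rm hold}$ per unit of time. By flow balance, the average cost is
$$c(K)=\sum_{s\le K}\nu_K(s)\psi(s),\qquad \psi(s)=\gamma_{\rm reject}(\lambda-\mu(s))+\gamma_{\rm hold}\,s. \tag{1}$$

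**Definition 2.1.** Two networks are *$K$-equivalent* if their total population processes under threshold $K$ have the same law.

We ask for which $K$ this forces the same Norton equivalent. One job is not enough, because it cannot distinguish one queue from several identical queues in parallel.

Stationary rates are not enough either, for any $K$. Take $K+1$ parallel queues with distinct demands, and slightly change the constant coefficient of $\prod_i(t-D_i)$. The new roots are positive demands with the same $\mu(1),\dots,\mu(K)$ and a different $\mu(K+1)$.

### 2.2 Motivating topologies

Let $d_i$ be the least number of internal moves from a queue with $\alpha_j>0$ to queue $i$. Let $\bar d_i$ be the least number from $i$ to a queue with $q_j>0$.

**Definition 2.2.** A network is *depth-symmetric* if $d_i=\bar d_i$ for all $i$.

This condition involves only the routing graph. It holds whenever links are two-way, that is, $L_{ij}>0\iff L_{ji}>0$ for $0\le i,j\le N$. No reversibility is required. Examples are central-server models, trees of services that call one another, and multi-tier applications in which replies return through the tiers [12]. It also holds, with arbitrary internal routing, when jobs can enter and leave at every queue.

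## 3 Identification from few jobs

### 3.1 Main result

**Theorem 3.1.** *Let $\mathcal N$ be depth-symmetric, and let $\mathcal N'$ be any network that is 3-equivalent to it. Then $\mathcal N'$ is depth-symmetric, has the same number of queues and, after relabelling, has the same service rates and visit ratios. In particular, $\mu'(s)=\mu(s)$ for all $s$.*

Thus, a network with a million queues, observed with at most three jobs inside, reveals its bottleneck and its saturation throughput. The theorem has no exceptional parameters. This matters because replicated servers have equal rates, a case that a generic statement does not cover.

### 3.2 Outline of the proof

Under threshold 3, a job can arrive while two others are present. Comparing "an arrival, then a departure" with "a departure, then an arrival" gives a weighted count of the busy queues at depth $0$.

Iterated commutators with the internal dynamics carry this measurement to depth $m$. Depth symmetry ensures that the jobs already present cannot disturb it on the way. We obtain the indicator that two jobs share a queue. With it we cancel their interaction, and then construct multiplication by $D_i$ as an observable operation. Appendix A gives the details.

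### 3.3 What two jobs reveal

**Theorem 3.2.** *Fix the routing matrix of $\mathcal N$. The following hold for Lebesgue-almost every vector of service rates.*

1. *Suppose that $\mathcal N$ is depth-symmetric, or that all $q_i>0$, or that all $\alpha_i>0$. Then every network that is 2-equivalent to $\mathcal N$ equals $\mathcal N$ up to relabelling.*
2. *Suppose that $\mathcal N$ is acyclic. Then every acyclic network that is 2-equivalent to $\mathcal N$ has, up to relabelling, the same queues, service rates and visit ratios.*

The exceptional set cannot be removed, even when all links are present.

**Theorem 3.3.** *There are two 2-equivalent networks with 48 queues, both with $L_{ij}>0$ for all $i\ne j$, such that $\mu(3)\ne\mu'(3)$.*

These networks are depth-symmetric, so three is the smallest possible value in Theorem 3.1.

## 4 Learning algorithm

### 4.1 High-level description

Fix a capacity $S\ge3$. Time is divided into *cycles*. Cycle $n$ starts with an empty network and uses a threshold $K_n\le S$. It ends when the network next becomes empty, or at the first arrival if $K_n=0$. A *learner* chooses $K_n$ from past observations.

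Call a network *safe* if it is depth-symmetric and all its optimal thresholds in $\{0,\dots,S\}$ are at least 3. Our algorithm fits the simplest networks compatible with the three-job data, and explores only when one of them is not safe. It needs no information on $N$, the topology, the mixing time or the horizon.

### 4.2 Confidence region

The *record* of a cycle with $K_n\ge3$ lists its arrivals and departures and the times $t_0,t_1,\dots$ separating them. The record stops at the end of the cycle, or at the first arrival that finds three jobs. Its law does not depend on $K_n$.

Let $\varphi_1,\varphi_2,\dots$ enumerate the functions
$$\mathbf 1\{\text{the event sequence is }w\}\exp\Big(-\sum_j r_jt_j\Big),\qquad r_j\in\mathbb N .$$
Their means $m(\mathcal N)=(\mathbb E\varphi_k)_{k\ge1}$ determine the law of the record. Let $\hat m_\ell$ be the empirical means over the first $\ell$ records, and set $\|m\|=\sup_k|m_k|/k$.

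Let $\Theta_j$ be the set of networks with at most $j$ queues whose arrival rate, service rates and nonzero routing probabilities lie in $[1/j,j]$. The confidence region is
$$\mathcal M_\ell=\{\mathcal N'\in\Theta_j:\ \|m(\mathcal N')-\hat m_\ell\|\le\ell^{-1/4}\},$$
where $j\le\ell$ is the smallest index that makes this set nonempty. If there is none, $\mathcal M_\ell$ is empty.

**Algorithm 1.** At the start of cycle $n$, with $\ell$ records available:

1. If $\mathcal M_\ell$ is nonempty and all its members are safe, use the smallest threshold that is optimal for one of them.
2. Otherwise, if at most $\log^2n$ earlier cycles used threshold $S$, use $S$.
3. Otherwise, let $\hat t_s$ be the average time spent with $s$ jobs in the cycles that used $S$. Use the best threshold for $\lambda=1/\hat t_0$ and $\nu_K(s)\propto\hat t_s$.

## 5 Regret of the algorithm

As in [1], the benchmark is the best stationary policy based on the number of jobs. With $c^*=\min_{K\le S}c(K)$, define
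$$\mathrm{Reg}(T)=\mathbb E[\text{cost incurred in }[0,T]]-Tc^*.$$

**Theorem 5.1.** *Algorithm 1 satisfies $\sup_T\mathrm{Reg}(T)<\infty$ on every safe network, and $\mathrm{Reg}(T)=O(\log^2T)$ on every network.*

The second bound shows that the algorithm does not rely on the network being safe, and we have not optimized it. The constants depend on the network and are not explicit. We also make no claim of computational efficiency for Step 1.

The condition on the optimal threshold is sharp.

**Proposition 5.2.** *For every $S\ge3$, there are costs and depth-symmetric networks $\mathcal N,\mathcal N'$ such that the unique optimal threshold of $\mathcal N$ is 2, and every learner with bounded regret on $\mathcal N$ has linear regret on $\mathcal N'$.*

## 6 Conclusion

The dependence between successive observations, which is the main technical obstacle in [1], is also a source of information. In depth-symmetric networks, it allows three jobs to determine the entire Norton equivalent, and it removes the need for continued exploration.

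We have not settled the question for every topology. For instance, the one-way three-tier network simulated in [1] is not depth-symmetric. Whether one fixed number of jobs suffices for all Jackson networks remains open.

## Appendix A. Proof of Theorem 3.1

### A.1 From laws to matrices

Fix $K$. Matrices are indexed by the configurations $x\in\mathbb N^N$ with $|x|\le K$. Rows are initial states, so products are read in chronological order. We write $\emptyset$, $[i]$ and $[i,j]$ for configurations with zero, one and two jobs.

Let $U_i(x,y)=1$ if $y$ is $x$ with one job added at queue $i$, and $0$ otherwise. Let $V_i=U_i^\top$. Let $E_i$ and $I_k$ be the diagonal projectors on $\{x_i=0\}$ and $\{|x|=k\}$. Put $U(a)=\sum_ia_iU_i$ and $V(b)=\sum_ib_iV_i$. Arrivals, departures and internal dynamics are described by
$$A=U(\alpha),\qquad B=V(q),\qquad H=\sum_{i,j}Q_{ij}V_iU_j .$$

The $U_i$ commute with each other, as do the $V_i$. On rows with fewer than $K$ jobs,
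$$U_iV_j-V_jU_i=\mathbf 1_{\{i=j\}}E_i. \tag{2}$$
It follows that, on all rows,
$$U(a)H-HU(a)=\sum_{i,j}a_iQ_{ij}E_iU_j,\qquad HV(b)-V(b)H=\sum_{i,j}Q_{ij}b_jV_iE_j. \tag{3}$$

**Lemma A.1.** *Two networks are $K$-equivalent if and only if they have the same $\lambda$ and every product of the matrices $A,B,H$ has the same $(\emptyset,\emptyset)$ entry in both.*

*Proof.* The generator under threshold $K$ is $\lambda A+B+H-\lambda(I-I_K)$. Consider a population path that ends at $0$, with jumps $W_1,\dots,W_r\in\{A,B\}$ and holding times $t_0,\dots,t_{r-1}$. Its density is
$$\lambda^ue^{-\lambda\tau}\,\big(W_1e^{t_1H}W_2\cdots e^{t_{r-1}H}W_r\big)(\emptyset,\emptyset), \tag{4}$$
where $u$ counts the admissions and $\tau$ is the time spent below $K$. These densities characterize the law, since the population returns to $0$ infinitely often. The first holding time gives $\lambda$. The Taylor coefficients of the matrix entry in (4) give the products, as $H$ vanishes on $\emptyset$. ∎

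Given two $K$-equivalent networks, we let each symbol denote the block-diagonal matrix with one block per network. Let $\mathcal A$ be the real algebra generated by $A,B,H,I_0,\dots,I_K$. Membership in $\mathcal A$ means that *the same polynomial* produces the matrix in both networks.

The algebra $\mathcal A$ is finite-dimensional, hence closed. If it contains a diagonal matrix, it contains the projectors on its level sets, by polynomial interpolation. By Lemma A.1, every element of $\mathcal A$ has the same $(\emptyset,\emptyset)$ entry in both blocks.

Set $a^r=\alpha Q^r$ and $b^r=Q^rq$. Then $a_i^r=0$ if $d_i>r$, and $a_i^r>0$ if $d_i=r$, because only shortest paths contribute. The same holds for $b^r$ and $\bar d$.

The one-job block of $H$ is $Q$, and a single polynomial $p$ satisfies $p(Q)=(-Q)^{-1}$ in both networks. Considering $Ap_1(H)Xp_2(H)B$ for polynomials $p_1,p_2$, we see that
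$$uXw\ \text{ is the same in both networks} \tag{5}$$
for all $X\in I_1\mathcal AI_1$, $u\in\{D,a^0,a^1,\dots\}$ and $w\in\{\mathbf 1,b^0,b^1,\dots\}$.

### A.2 Exploring one depth at a time

Let $Z_m=\{i:d_i<m\}$, and let $O_m$ project on the configurations with no job in $Z_m$. Let $\Pi_k^{m,\gamma}$ project on the $k$-job configurations $x$ with no job in $Z_m$ and with
$$\sum_{i:\,x_i>0}a_i^mb_i^m=\gamma .$$
Let $P$ project on the configurations $[i,i]$.

**Lemma A.2.** *Let $K\in\{2,3\}$, and let $\mathcal N$ be depth-symmetric and $K$-equivalent to $\mathcal N'$. Then $\mathcal N'$ is depth-symmetric, and $\Pi_k^{m,\gamma}\in\mathcal A$ for all $m,\gamma$ and $1\le k<K$. If $K=3$, then $P\in\mathcal A$.*

*Proof.* We use induction on $m$, with the following hypothesis:

- in both networks, $\{i:d_i=r\}=\{i:\bar d_i=r\}$ for all $r<m$;
- $I_kO_m\in\mathcal A$ for all $k<K$.

It is trivial for $m=0$. Assume that it holds for $m$.

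*Step 1: arrivals and departures at depth $m$.* Define elements of $\mathcal A$ by $A_0=A$, $B_0=B$ and
$$A_{r+1}=A_rH-HA_r,\qquad B_{r+1}=HB_r-B_rH .$$
We claim that, for $r\le m$,
$$O_rA_r=O_rU(a^r),\qquad B_rO_r=V(b^r)O_r. \tag{6}$$

This holds for $r=0$. Suppose that it holds for some $r<m$. One move decreases $\bar d$ by at most one and increases $d$ by at most one. The sets $Z_r$ and $Z_{r+1}$ can be defined by either distance, so
$$O_{r+1}H=O_{r+1}HO_r,\qquad HO_{r+1}=O_rHO_{r+1}.$$
Using (3), we obtain
$$O_{r+1}A_{r+1}=O_{r+1}\sum_{i,j}a_i^rQ_{ij}E_iU_j,\qquad B_{r+1}O_{r+1}=\sum_{i,j}Q_{ij}b_j^rV_iE_jO_{r+1}.$$
The vectors $a^r$ and $b^r$ are supported on $Z_{r+1}$. The factors $E_i$ and $E_j$ can therefore be dropped, which proves (6).

*Step 2: counting busy queues.* Removing a job cannot fill $Z_m$, so $O_mV(b)O_m=O_mV(b)$. For $1\le k<K$, equations (6) and (2) give
$$I_kO_m\,(A_mB_m-B_mO_mA_m)\,O_m=I_kO_m\sum_ia_i^mb_i^mE_i .$$
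The left side is in $\mathcal A$, because each $O_m$ acts on configurations with $k$ or $k-1$ jobs. The number $\sum_ia_i^mb_i^m$ is common to both networks, by (5). Hence the diagonal matrix $I_kO_m\sum_ia_i^mb_i^m(I-E_i)$ is in $\mathcal A$, and so is every $\Pi_k^{m,\gamma}$.

*Step 3: symmetry at depth $m$.* Outside $Z_m$, both distances are at least $m$. There, $a_i^mb_i^m$ is positive if $d_i=\bar d_i=m$ and zero otherwise. Consequently,
$$a^m\Pi_1^{m,0}\mathbf 1=\sum_{i:\,d_i=m<\bar d_i}a_i^m,\qquad D\,\Pi_1^{m,0}b^m=\sum_{i:\,\bar d_i=m<d_i}D_ib_i^m .$$
Both sums have positive terms and are empty in $\mathcal N$. By (5), they are empty in $\mathcal N'$. Thus $\{d_i=m\}=\{\bar d_i=m\}$ in both networks, and $I_kO_{m+1}=\Pi_k^{m,0}\in\mathcal A$. Since also $I_0O_{m+1}=I_0$, the induction is complete.

*Step 4: detecting a shared queue.* Let $K=3$ and $\gamma>0$. Take a queue $i$ of depth $m$ with $a_i^mb_i^m=\gamma$. By (6), the matrix $\Pi_1^{m,\gamma}A_m\Pi_2^{m,\gamma}$ can lead from $[i]$ to $[i,j]$ only if $j\notin Z_m$ and $a_j^m\ne0$. So $j$ has depth $m$.

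If $j\ne i$, the sum defining $\Pi_2^{m,\gamma}$ equals $\gamma+a_j^mb_j^m>\gamma$. Hence the only nonzero entries are $a_i^m$, from $[i]$ to $[i,i]$. Likewise, the only nonzero entries of $\Pi_2^{m,\gamma}B_m\Pi_1^{m,\gamma}$ are $b_i^m$, from $[i,i]$ to $[i]$. Therefore
$$P=\sum_m\sum_{\gamma>0}\gamma^{-1}\,\Pi_2^{m,\gamma}B_m\Pi_1^{m,\gamma}A_m\Pi_2^{m,\gamma}\in\mathcal A,$$
where only finitely many terms are nonzero. ∎

### A.3 Recovering the queues

Set
$$\hat U(a)=I_1U(a),\qquad \hat V(b)=(I_2+P)V(b),\qquad \hat H=(I_2+P)H .$$
Identify functions of one-job configurations with vectors $f$, and functions of two-job configurations with symmetric matrices $F$. Then
$$\hat U(a)F=Fa^\top,\qquad \hat V(b)f=bf^\top+fb^\top,\qquad \hat HF=QF+FQ^\top. \tag{7}$$
In other words, $\hat H$ moves two jobs independently. From (7),
$$\hat U(aQ)=\hat U(a)\hat H-H\hat U(a),\qquad \hat V(Qb)=\hat H\hat V(b)-\hat V(b)H .$$

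By Lemma A.2, $\hat H$, $\hat U(\alpha)$ and $\hat V(q)$ are in $\mathcal A$. Since $D=\alpha p(Q)$ and $\mathbf 1=p(Q)q$, so are $\hat U(D)$ and $\hat V(\mathbf 1)$. On one-job configurations,
$$\hat U(D)\,P\,\hat V(\mathbf 1)=2\operatorname{diag}(D_i),\qquad \hat U(D)\,PHP\,\hat V(\mathbf 1)=-2\operatorname{diag}(v_i).$$

For any $\delta,v>0$, the projector $\Pi$ on $\{i:D_i=\delta,\ v_i=v\}$ is therefore in $\mathcal A$. This set has $D\Pi\mathbf 1/\delta$ elements, a number that is the same in both networks by (5). Since $\mu_i^o=v_i/D_i$, the theorem follows. ∎

## Appendix B. Proof of Theorem 3.2

### B.1 The collision term

Take $K=2$. For large $z$, let $M(z)$ be the one-job block of $A(z-H)^{-1}B$. By (7), $M(z)f=F\alpha^\top$, where $F$ is the unique symmetric solution of
$$zF+z\operatorname{Diag}F-QF-FQ^\top=qf^\top+fq^\top. \tag{8}$$
Here $\operatorname{Diag}F$ is the diagonal part of $F$. Equivalently,
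$$F=\int_0^\infty e^{-zt}e^{tQ}\big(qf^\top+fq^\top-z\operatorname{Diag}F\big)e^{tQ^\top}dt .$$

Write $\circ$ for the entrywise product, and define
$$\Phi=\int_0^\infty e^{-zt}e^{tQ}\operatorname{diag}(\alpha e^{tQ})\,dt,\qquad \Psi=2\int_0^\infty e^{-zt}\operatorname{diag}(e^{tQ}q)\,e^{tQ}dt,$$
$$\Omega=\int_0^\infty e^{-zt}\,e^{tQ}\circ e^{tQ}\,dt .$$
The diagonal of $F$ is $(I+z\Omega)^{-1}\Psi f$. Hence
$$C(z):=z\Phi(I+z\Omega)^{-1}\Psi=\int_0^\infty e^{-zt}\big[e^{tQ}q\alpha e^{tQ}+(\alpha e^{tQ}q)e^{tQ}\big]dt-M(z).$$
For two 2-equivalent networks, the right side is in $\mathcal A$. Indeed, $q\alpha=I_1BA$, and the scalar $\alpha e^{tQ}q$ is common to both networks.

### B.2 Proof of part 1

Suppose first that all $q_i>0$ in $\mathcal N$. Let $\rho$ be the directed graph distance between queues. In any network, $(e^{tQ})_{ij}=O(t^{\rho(i,j)})$ as $t\to0$. As $z\to\infty$, this gives
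$$\Phi_{ji}=O(z^{-1-\rho(j,i)-d_i}),\qquad \Psi_{lk}=O(z^{-1-\bar d_l-\rho(l,k)}),\qquad z\Omega_{il}=O(z^{-2\rho(i,l)}).$$
Also $z\Omega\to I$. By Cramer's rule and the triangle inequality, $(I+z\Omega)^{-1}$ has entries $O(z^{-2\rho(i,l)})$, and it tends to $I/2$.

The term indexed by $(i,l)$ in $C(z)_{jk}$ is therefore $O(z^{-1-n})$, where
$$n=\rho(j,i)+d_i+2\rho(i,l)+\bar d_l+\rho(l,k).$$
Let $d_j,d_k\ge m$. Since $d_i+\rho(i,l)+\rho(l,k)\ge d_k$, we have $n\ge m$. Equality forces $j=i=l$, and then $k=j$. Thus, on one-job configurations,
$$\lim_{z\to\infty}z^{m+1}O_mC(z)O_m=O_m\operatorname{diag}(a_i^mq_i).$$

If $I_1O_m\in\mathcal A$, the level-set projectors of this matrix are in $\mathcal A$. The first test of Step 3 in Lemma A.2, applied to its zero level, shows that $q_i>0$ whenever $d_i=m$, in $\mathcal N'$ as well. Hence $I_1O_{m+1}\in\mathcal A$. By induction, $\mathcal A$ contains the projector $\Pi$ on each set $\{i:d_i=m,\ a_i^mq_i=\gamma\}$ with $\gamma>0$. This set has $a^m\Pi q/\gamma$ elements.

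If all $\alpha_i>0$, the symmetric argument gives the projector on each set $\{i:\bar d_i=m,\ \alpha_ib_i^m=\gamma\}$, which has $\alpha\Pi b^m/\gamma$ elements. If $\mathcal N$ is depth-symmetric, Lemma A.2 gives the projector on each set $\{i:d_i=m,\ a_i^mb_i^m=\gamma\}$, which has $a^m\Pi b^m/\gamma$ elements.

In each case these sets partition the queues, and by (5) they have the same sizes in both networks. The value $\gamma$ attached to queue $i$ is $\mu_i^o$ times a positive factor that depends only on $L$ and on the rates at smaller depths. For almost all rates of $\mathcal N$, every nonempty set is therefore a singleton.

This matches the queues of the two networks, and puts each one-queue projector $\Pi_i$ in $\mathcal A$. By (5), the numbers
$$\alpha\Pi_i\mathbf 1=\alpha_i,\qquad D\Pi_i\mathbf 1=D_i,\qquad D\Pi_iQ\Pi_j\mathbf 1=D_iQ_{ij}$$
agree. So $\alpha$ and $Q$ agree. ∎

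### B.3 Proof of part 2

For almost all rates, the rates are distinct and $\alpha(z-Q)^{-1}q$ has a pole at each $-\mu_i^o$. Indeed, the residue there is a rational function of the rates. Summing over routes shows that it is positive when $\mu_i^o$ is the smallest rate. It follows that the $Q^rq$ span $\mathbb R^N$, as do the $\alpha Q^r$.

In topological order, $Q$ and all the $C(z)$ are upper triangular. Their diagonal entries are $-\mu_i^o$ and
$$C(z)_{ii}=\frac{z(z+2\mu_i^o)}{z+\mu_i^o}\,g_i(z+\mu_i^o),\qquad g_i(w):=\big(\alpha(w-Q)^{-1}\big)_i\big((w-Q)^{-1}q\big)_i .$$
These entries determine $\mu_i^o$ and the rational function $g_i$, hence also $D_i=g_i(0)$.

Let $W$ range over the noncommutative polynomials in $Q$ and the $C(z)$. By (5), $\alpha Wq=\alpha'W'q'$. If $W'q'=0$, then $\alpha Q^rWq=0$ for all $r$, so $Wq=0$. The map $W'q'\mapsto Wq$ is thus a well-defined module homomorphism from a submodule of $\mathbb R^{N'}$ onto $\mathbb R^N$.

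The composition factors of a triangular module are given by its diagonal entries. By the Jordan–Hölder theorem, the pairs $(\mu_i^o,D_i)$ of $\mathcal N$ all occur in $\mathcal N'$, with multiplicity. Finally, $\sum_iD_i=\sum_iD_i'$ by (5), and demands are positive. So $\mathcal N'$ has no other queue. ∎

## Appendix C. Proof of Theorem 3.3

### C.1 Construction

Index the $N=48$ queues by $(i,u)\in\{1,\dots,6\}\times\{1,\dots,8\}$. The two networks have the same $\lambda$. They are built from a vector $\xi$ that depends only on $i$:
$$\xi=(1,1,1,-1,-1,-1)\qquad\text{or}\qquad\xi=\tfrac1{\sqrt2}(2,2,-1,-1,-1,-1).$$
In both cases $\xi$ has mean $0$ and $\xi\circ\xi=\mathbf 1+\theta\xi$, with $\theta=0$ or $\theta=\theta_*:=1/\sqrt2$ respectively. The space $\mathcal V=\operatorname{span}(\mathbf 1,\xi)$ is closed under entrywise products.

For small $\varepsilon>0$, set
$$\delta=-\frac{\varepsilon}{1+\theta_*\varepsilon/2},\qquad k=(2N-2)(\varepsilon+\delta),\qquad\kappa=\tfrac12-\varepsilon\delta .$$
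Then $\varepsilon+\delta=-\theta_*\varepsilon\delta/2$. Thus $k=O(\varepsilon^2)$ and, for both values of $\theta$,
$$\theta^2\varepsilon\delta=-2\theta(\varepsilon+\delta). \tag{9}$$

**Lemma C.1.** *There is an $N\times N$ matrix $J=O(\sqrt\varepsilon)$ with diagonal $k\xi/(2N)$ such that $J^2=0$, $J\mathcal V=J^\top\mathcal V=\{0\}$, and*
$$2N(J\circ J)\mathbf 1=\varepsilon\mathbf 1+k\theta\varepsilon\,\xi,\qquad 2N(J\circ J)\xi=k\theta\delta\,\mathbf 1+(N-2)\theta^2\varepsilon\delta\,\xi .$$

*Proof.* Let $\mathbf 1,\chi_1,\dots,\chi_7$ be the columns of a Hadamard matrix of order 8. Take
$$J=\tfrac18\sum_{r=1}^7J_r\otimes\chi_r\chi_r^\top,$$
where the $J_r$ are $6\times6$ matrices with $J_r^2=0$. Then $J^2=0$, and $J$ and $J^\top$ vanish on $\mathcal V$. Moreover,
$$J_{(i,u),(i,u)}=\tfrac18\sum_rJ_r(i,i),\qquad\sum_{u'}\big(J_{(i,u),(j,u')}\big)^2=\tfrac18\sum_rJ_r(i,j)^2 .$$

Choose $J_7=(4k/N)\,\xi\mathbf 1^\top$. For $i\le6$, let $J_i$ vanish outside row $i$ and on the diagonal. All seven matrices have square zero, and $J$ has the required diagonal.

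The last two identities hold provided that, for each $i$ and each of the two level sets $\mathcal C\subset\{1,\dots,6\}$ of $\xi$,
$$\sum_{j\in\mathcal C}\big(J_i(i,j)^2+J_7(i,j)^2\big)=\frac2{3N}\sum_{j\in\mathcal C}\big(\varepsilon+k\theta\varepsilon\xi_i+k\theta\delta\xi_j+(N-2)\theta^2\varepsilon\delta\,\xi_i\xi_j\big).$$
Each summand on the right is $\varepsilon+O(\varepsilon^2)$, while $J_7(i,j)^2=O(\varepsilon^4)$. Since $\mathcal C\setminus\{i\}$ is nonempty, there is a real solution of order $\sqrt\varepsilon$. ∎

Define
$$R=\tfrac1N\big(\tfrac12\mathbf 1\mathbf 1^\top+\varepsilon\,\xi\mathbf 1^\top+\delta\,\mathbf 1\xi^\top\big),\qquad\tilde Q=-I+J+R,\qquad\tilde\alpha=\tfrac1N\mathbf 1^\top,\qquad\tilde q=\kappa\mathbf 1 .$$
For small $\varepsilon$, the off-diagonal entries of $\tilde Q$ are positive, and so is $h=\mathbf 1+\varepsilon\xi$. Direct multiplication gives
$$\tilde Qh=-\kappa\mathbf 1,\qquad\tilde Q^\top(\mathbf 1+\delta\xi)=-\kappa\mathbf 1 .$$
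Set $Q_{ij}=\tilde Q_{ij}h_j/h_i$, $\alpha_i=h_i/N$ and $q_i=\kappa/h_i$, where indices now range over all queues. Then $Q\mathbf 1=-q$ and $\alpha\mathbf 1=1$. This defines a network in which all links are present.

### C.2 The throughputs differ

The demands are
$$D_i=\frac{(1+\delta\xi_i)(1+\varepsilon\xi_i)}{N\kappa}=\frac{1+\varepsilon\delta+(\theta-\theta_*/2)\,\varepsilon\delta\,\xi_i}{N\kappa}.$$
The first three moments of $\xi$ are $0,1,\theta$, and $\theta-\theta_*/2=\pm\theta_*/2$. Hence the sums $p_r=\sum_iD_i^r$ agree in the two networks for $r=1,2$ and differ for $r=3$. Since $2G(2)=p_1^2+p_2$ and $6G(3)=p_1^3+3p_1p_2+2p_3$, we get $\mu(3)\ne\mu'(3)$.

### C.3 The networks are 2-equivalent

Replacing $(\alpha,Q,q)$ by $(\tilde\alpha,\tilde Q,\tilde q)$ conjugates $A,B,H$ by the diagonal matrix with entries $\prod_ih_i^{x_i}$. This preserves all $(\emptyset,\emptyset)$ entries, so we work with the second triple.

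For $K=2$, every such entry that is not trivially $0$ or $1$ has the form $\tilde\alpha W\tilde q$. Here $W$ is a product of $\tilde Q$, $\tilde q\tilde\alpha$ and coefficients of the expansion of $M(z)$ at infinity. The first two matrices preserve $\mathcal V$. Their expressions in the basis $(\mathbf 1,\xi)$, and those of $\tilde\alpha$ and $\tilde q$, do not depend on $\theta$. By Lemma A.1, it suffices to prove the same for $M(z)$.

Let $f=f_0\mathbf 1+f_1\xi$ and $\zeta=z+2$. For $\eta=\eta_0\mathbf 1+\eta_1\xi$, put $\Delta=\operatorname{diag}\eta$ and
$$\Lambda=\frac\Delta\zeta+\frac{J\Delta+\Delta J^\top}{\zeta^2}+\frac{2J\Delta J^\top}{\zeta^3}.$$
By Lemma C.1, $\zeta\Lambda-J\Lambda-\Lambda J^\top=\Delta$, and $\Lambda g=\eta\circ g/\zeta$ for $g\in\mathcal V$.

We seek the solution of (8) in the form
$$F=Y-N\Lambda,\qquad Y=Y_0\mathbf 1\mathbf 1^\top+Y_1(\mathbf 1\xi^\top+\xi\mathbf 1^\top)+Y_2\,\xi\xi^\top,$$
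subject to $z\operatorname{Diag}F=N\Delta$. Under this constraint, (8) becomes
$$\zeta Y-RF-FR^\top=\kappa(\mathbf 1f^\top+f\mathbf 1^\top). \tag{10}$$

We have $F\mathbf 1/N=y_0\mathbf 1+y_1\xi$ and $F\xi/N=y_1\mathbf 1+y_2\xi$, where
$$y_0=Y_0-\eta_0/\zeta,\qquad y_1=Y_1-\eta_1/\zeta,\qquad y_2=Y_2-(\eta_0+\theta\eta_1)/\zeta .$$
The coefficient of $\xi\xi^\top$ in (10) gives $\zeta Y_2=2\varepsilon y_1$. With $\tilde\eta_1=(1+\theta\delta/\zeta)\eta_1$, the other two coefficients give
$$\begin{aligned}(\zeta-1)y_0-2\delta y_1+\eta_0&=2\kappa f_0,\\ \big(\zeta-\tfrac12-2\varepsilon\delta/\zeta\big)y_1-\varepsilon y_0+\delta\eta_0/\zeta+\tilde\eta_1&=\kappa f_1 .\end{aligned}\tag{11}$$

By Lemma C.1, the constraint $z\operatorname{Diag}F=N\Delta$ reads
$$W_\theta\begin{pmatrix}\eta_0\\\eta_1\end{pmatrix}=\begin{pmatrix}y_0+2\varepsilon y_1/\zeta\\2(1+\theta\varepsilon/\zeta)y_1\end{pmatrix},$$
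where
$$W_\theta=\frac NzI+\frac1\zeta\begin{pmatrix}N-1&0\\0&N-2\end{pmatrix}+\frac k{\zeta^2}\begin{pmatrix}0&1\\1&\theta\end{pmatrix}+\frac1{\zeta^3}\begin{pmatrix}\varepsilon&k\theta\delta\\k\theta\varepsilon&(N-2)\theta^2\varepsilon\delta\end{pmatrix}.$$

The parameters were chosen so that
$$W_\theta=\begin{pmatrix}1&0\\0&1+\theta\varepsilon/\zeta\end{pmatrix}W_0\begin{pmatrix}1&0\\0&1+\theta\delta/\zeta\end{pmatrix}.$$
Only the lower right entry needs checking. By (9),
$$\Big(1+\frac{\theta\varepsilon}\zeta\Big)\Big(1+\frac{\theta\delta}\zeta\Big)=1+\frac{\theta(\varepsilon+\delta)}{\zeta}+\frac{\theta^2\varepsilon\delta}{\zeta^2}=1+\frac{\theta(\varepsilon+\delta)z}{\zeta^2}.$$
Multiplying the middle expression by $(N-2)/\zeta$ and the last one by $N/z$, and adding, gives that entry.

The constraint therefore becomes
$$W_0\begin{pmatrix}\eta_0\\\tilde\eta_1\end{pmatrix}=\begin{pmatrix}y_0+2\varepsilon y_1/\zeta\\2y_1\end{pmatrix}. \tag{12}$$

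The system (11)–(12) in $(y_0,y_1,\eta_0,\tilde\eta_1)$ does not involve $\theta$. It has a unique solution for large $z$. Indeed, $zW_0\to\operatorname{diag}(2N-1,2N-2)$, so eliminating $(\eta_0,\tilde\eta_1)$ leaves a diagonally dominant system. The resulting $F$ solves (8), and
$$M(z)f=F\mathbf 1/N=y_0\mathbf 1+y_1\xi$$
has the same coordinates in both networks. ∎

## Appendix D. Proofs of the regret bounds

### D.1 Decomposition into cycles

Let $n(T)$ be the index of the cycle in progress at time $T$. It is at most one plus the number of arrivals in $[0,T]$. Let $\Delta(K)$ be $c(K)-c^*$ times the mean length of a cycle under threshold $K$.

Consider the cost of cycle $n$ minus $c^*$ times its length. By the renewal-reward theorem, its conditional mean given the past and $K_n$ is $\Delta(K_n)$. The event $\{n(T)\ge n\}$ depends only on earlier cycles. The part of cycle $n(T)$ after time $T$ has bounded expected length and cost, because there are finitely many states and thresholds. Hence every learner satisfies
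$$\mathrm{Reg}(T)=\mathbb E\sum_{n\le n(T)}\Delta(K_n)+O(1). \tag{13}$$

### D.2 Proof of Theorem 5.1

**Lemma D.1.** *For every $\mathcal N$ there is $\ell_0$ with the following property. Suppose that $\ell\ge\ell_0$ and $\|\hat m_\ell-m(\mathcal N)\|\le\ell^{-1/4}$. If Step 1 applies, it selects an optimal threshold. If $\mathcal N$ is safe, Step 1 does apply.*

*Proof.* A record that ends with an empty network has density (4), with $\tau$ replaced by its total duration. Products of $A,B,H$ factor at their visits to $\emptyset$. So networks with the same $m$ are 3-equivalent, by Lemma A.1.

Each $m_k$ is given by a product of rate matrices and resolvents $(\lambda+r-H)^{-1}$, and lies in $[0,1]$. Hence $m$ is continuous for $\|\cdot\|$. Each $\Theta_j$ is compact, and the routing graph is locally constant on it.

Let $j_0$ be the first index for which $\mathcal E=\{\mathcal N'\in\Theta_{j_0}:m(\mathcal N')=m(\mathcal N)\}$ is nonempty. By compactness, $m(\mathcal N)$ is at positive distance from $m(\Theta_j)$ for $j<j_0$. For large $\ell$, the algorithm therefore selects $j_0$. The region $\mathcal M_\ell$ then contains $\mathcal E$ and lies in any prescribed neighbourhood of $\mathcal E$.

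If $\mathcal N$ is not depth-symmetric, Theorem 3.1 shows that no member of $\mathcal E$ is. So Step 1 does not apply.

If $\mathcal N$ is depth-symmetric, Theorem 3.1 shows that all members of $\mathcal E$ are depth-symmetric and have the same cost function $c$ as $\mathcal N$. Networks of $\Theta_{j_0}$ close enough to $\mathcal E$ are then depth-symmetric. By continuity of $c$, their optimal thresholds are optimal for $\mathcal N$. Both claims follow. ∎

The successive records are i.i.d., as are the successive cycles with threshold $S$. We extend either sequence by independent copies if it is finite. By Hoeffding's inequality,
$$\mathbb P\big(\|\hat m_\ell-m(\mathcal N)\|>\ell^{-1/4}\big)\le\sum_{k\ge1}2e^{-2k^2\sqrt\ell}\le3e^{-2\sqrt\ell}.$$

In a cycle with threshold $S$, the time spent with $s$ jobs has mean $\lambda^{s-1}G(s)$ and a finite exponential moment. The costs $c(K)$ are continuous functions of these means. By Chernoff's bound, Step 3 applied to $\ell$ such cycles errs with probability $O(e^{-\beta\ell})$, for some $\beta>0$.

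Let $\ell_1$ be the maximum of $\ell_0$ and the last $\ell$ at which either error occurs. The two bounds give $\mathbb E\,e^{\sqrt{\ell_1}}<\infty$.

Steps 1 and 2 always produce a record. Step 3 is used in cycle $n$ only when more than $\log^2n$ cycles with threshold $S$ are available. Since $\log^2$ is 1-Lipschitz on $[1,\infty)$, at least $\log^2(n-1)$ records precede cycle $n\ge2$.

For $n>1+e^{\sqrt{\ell_1}}$, only Step 2 can therefore select a suboptimal threshold. If $\mathcal N$ is safe, Lemma D.1 shows that Step 2 is no longer used, so (13) is bounded. In general, Step 2 is used at most $1+\log^2n(T)$ times, and (13) is $O(\log^2T)$. ∎

### D.3 Proof of Proposition 5.2

Take the networks of Theorem 3.3, named so that $\mu(3)<\mu'(3)$. They share $\nu_2$ and the costs $c(0),c(1),c(2)$. Let $\bar s$ and $\bar\mu$ be the means of $s$ and $\mu(s)$ under $\nu_2$, so that $\bar\mu<\mu(3)$. Choose $\gamma_{\rm hold}=1$ and
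$$\frac{3-\bar s}{\mu'(3)-\bar\mu}<\gamma_{\rm reject}<\frac{3-\bar s}{\mu(3)-\bar\mu}.$$
By (1), $\psi'(3)<c(2)<\psi(3)$. Since $c(K+1)$ is a strict convex combination of $c(K)$ and $\psi(K+1)$, we get $c'(3)<c(2)<c(3)$.

In any network, $c(K+1)\ge c(K)$ implies $\psi(K+1)\ge\psi(s)$ for some $s\le K$. By convexity, $\psi$ is then nondecreasing from $K+1$ on, so $c$ is nondecreasing from $K$ on. Applied to $\mathcal N'$, this gives $c(0)>c(1)>c(2)$. Applied to $\mathcal N$, it shows that 2 is the unique optimal threshold. In $\mathcal N'$, the thresholds $0,1,2$ are all suboptimal.

Suppose that a learner has bounded regret on $\mathcal N$. By (13), it almost surely uses thresholds above 2 only finitely often. For some $n_0$, the event
$$\mathcal F=\{K_n\le2\text{ for all }n>n_0\}$$
thus has positive probability under $\mathcal N$.

All $q_i$ are positive, so every feasible sequence of arrivals and departures has positive density in both networks. The laws of the first $n_0$ observed cycles are therefore mutually absolutely continuous. Given these observations and any internal randomness of the learner, $\mathcal F$ has the same conditional probability in both networks. Indeed, by Lemma A.1, cycles with threshold at most 2 have the same observable law.

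So $\mathcal F$ has positive probability under $\mathcal N'$. On $\mathcal F$, every cycle after $n_0$ is suboptimal. The law of large numbers, applied to the cycles of each threshold, gives $\liminf_Tn(T)/T>0$ almost surely. By (13) and Fatou's lemma, $\liminf_T\mathrm{Reg}(T)/T>0$ on $\mathcal N'$. ∎
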